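# Occam's Razor as a Universal Bias for Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The No Free Lunch theorems are commonly taken to show that a good optimiser must be tailored to its domain. We prove that Solomonoff's prior is bias enough. An optimiser that pays for each query, is fined for missing the maximum, and minimises its expected cost under this prior is competitive with every computable optimiser on every objective function. This holds for incompressible functions too, and for every reference machine. The proof rests on a general theorem: in every finite decision problem with non-negative losses, Solomonoff's prior, given a description of the problem, has a Bayes rule that is minimax up to a constant factor. That theorem becomes false if the sum over all programs is replaced by the shortest program.

**Keywords.** Black-box optimisation; Solomonoff prior; no free lunch; Occam's razor; minimax.

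## 1 Introduction

If all functions between two finite sets are equally likely, then all optimisers that never repeat a query perform equally well. This No Free Lunch theorem of Wolpert and Macready [WM97] is usually read as ruling out general-purpose optimisation.

Lattimore and Hutter [LH11] disputed such readings. They proposed that one bias, Occam's razor in the form of Solomonoff's prior, serves all interesting domains. For classification they showed that the simplest labelling consistent with random training data is accurate on every compressible problem. (See [EHS26] for a recent treatment of prediction.) They left optimisation aside, because an optimiser chooses its own data.

Three results suggest that their proposal might fail there.

1. Compressible functions can be hard to optimise. Moving the maximum of a simple function to a point that the optimiser visits late leaves the function simple [DJW02].
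2. Everitt, Lattimore and Hutter [ELH14] proved that there is a free lunch for optimisation under the universal prior. But the expected number of queries remains linear in the size of the search space.
3. Bayes-optimal agents that choose their own data can stop exploring [Ors10]. Leike and Hutter [LeH15] showed that a bad reference machine can ruin the reinforcement learning agent AIXI, so that it has no invariance theorem.

We show that the proposal holds for optimisation. In view of the first point, we ask that the Bayesian optimiser be fast whenever some simple optimiser is fast. Let a query cost $1$, let missing the maximum cost $m$, and minimise the expected cost under Solomonoff's prior given $m$, with slight randomisation among near-ties. Theorem 11 says that on *every* function $f$ this optimiser makes $O(m)$ queries in expectation. It also says that the optimiser finds the maximum of $f$ whenever some optimiser with a $k$-bit description finds it within $m2^{-k-O(1)}$ queries. By doubling $m$ we obtain one optimiser that is within a constant factor of every computable optimiser on every function.

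The same ratio can be reached by interleaving all optimisers in the manner of Levin [Lev73], but that is a bias over algorithms, put in by hand. The question raised in [LH11] is whether a belief about *problems* is enough. The standard tool for such questions is that the prior gives $f$ weight about $2^{-K(f)}$, where $K$ is Kolmogorov complexity, as in [Hut02]. This loses a factor exponential in the complexity of $f$. Our bound does not depend on that complexity at all.

Section 2 fixes notation. Section 3 proves that Bayes rules for Solomonoff's prior are nearly minimax in all finite decision problems. Section 4 applies this to optimisation, and also treats the performance measure of [ELH14]. Section 5 discusses the assumptions.

## 2 Preliminaries

**Strings and complexity.** Let $\mathcal B=\{0,1\}$, and write $\ell(y)$ for the length of a string $y$. Logarithms are to base 2, and $[\![\cdot]\!]$ is the indicator function.

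A monotone machine reads its input from left to right and writes its output from left to right. It also has a finite string $z$ of side information on a separate tape. For such a machine $T$, let $\lambda_T(y;z)$ be the probability that the output begins with $y$ when the input is an infinite sequence of fair coin tosses.

**Definition 1 (Solomonoff prior).** A monotone machine $U$ is *universal* if for every monotone machine $T$ there is a string $q$ such that, for all $\omega$ and $z$, the output of $U$ on $q\omega$ equals that of $T$ on $\omega$. Fix any universal $U$ and put
$$\mathbf M(y;z):=\lambda_U(y;z),\qquad KM(y;z):=-\log \mathbf M(y;z).$$

This is the usual sum of $2^{-\ell(p)}$ over minimal programs $p$ [LV08]. It satisfies $\mathbf M\ge 2^{-\ell(q)}\lambda_T$ and $\sum_{y\in\mathcal B^N}\mathbf M(y;z)\le 1$. The machine that copies its input gives an integer constant $c_0$ with $\mathbf M(y;z)\ge 2^{-\ell(y)-c_0}$. We often drop $z$, and write $\mathbf M(E)=\sum_{y\in E}\mathbf M(y;z)$.

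For a finite object $a$, the prefix complexity $K(a;z)$ is the length of the shortest self-delimiting program that prints $a$ given $z$. All constants depend only on $U$ and on the machine that defines $K$.

**Decisions.** The following definition covers both passive and active tasks, since an action may be a whole strategy.

**Definition 2 (Decision problem).** A decision problem $G$ consists of a non-empty set $F\subseteq\mathcal B^N$ of states, a finite non-empty set $\mathcal A$ of actions, and rational losses $L(a,f)\ge0$. A *rule* is a probability distribution $\sigma$ on $\mathcal A$. A *weighting* is a function $\pi:F\to[0,\infty)$, and $|\pi|$ is its total mass. We put
$$L(\sigma,f):=\sum_a\sigma(a)L(a,f),\qquad L(\sigma,\pi):=\sum_f\pi(f)L(\sigma,f),\qquad v(G):=\min_\sigma\max_f L(\sigma,f).$$

We call $L(\sigma,\pi)$ the *risk* of $\sigma$. The minimax value $v(G)$ is rational and can be computed by linear programming. We use the restriction of $\mathbf M$ to $F$ as a weighting. Dividing it by $\mathbf M(F)$ would not change which rules minimise the risk.

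**Definition 3 (Bayes rule).** Let $\eta\ge0$. A rule is *$\eta$-Bayes* for $\pi$ if it minimises
$$L(\sigma,\pi)+\eta\sum_a\sigma(a)^2 .$$

For $\eta=0$ these are the ordinary Bayes-optimal rules. For $\eta>0$ the rule is unique and depends continuously on $\pi$. The extra term only spreads the choice over nearly tied actions. Indeed, by convexity, $\sigma$ is $\eta$-Bayes if and only if there is a number $\mu$ such that
$$L(a,\pi)+2\eta\sigma(a)\ge\mu\quad\text{for all }a,\text{ with equality if }\sigma(a)>0. \tag{1}$$
Hence every action that $\sigma$ uses has risk within $2\eta$ of the minimum.

**Optimisation.** Let $X=\{x_1,\dots,x_n\}$ be the search space. Let $Y=\mathcal B^b$, ordered as binary numbers, with largest element $\top$. A problem is any function $f:X\to Y$, which we identify with the string $f(x_1)\cdots f(x_n)$ of length $N=nb$. The value $\top$ need not be attained. A *needle* is a function that equals $\top$ at one point and zero elsewhere. Whenever $X$ is present, $z$ begins with a description of $X$ and $b$.

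**Definition 4 (Optimiser).** An optimiser $A$ is a decision tree that, given the points queried so far and their values, either queries a new point or stops. Let $Q_A(f)$ be the number of queries it makes on $f$. Let $T_A(f)$ be the index of its first query at a maximiser of $f$, with $T_A(f)=\infty$ if there is none. A *randomised optimiser* is a distribution over optimisers.

A *history* $h$ is a sequence of $|h|$ queried points with their values, and $[h]$ is the set of problems consistent with it. If $A$ is given by one terminating algorithm for all $X$ and $Y$, then $K(A;z)$ is at most the length of that algorithm plus a constant.

## 3 Bayes versus minimax

Li and Vitányi [LV92] observed that, for a computable algorithm, the average case under the universal prior is within a constant factor of the worst case. The reason is that the worst input can be computed, so it has constant weight.

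That argument does not reach the Bayes rule itself. The rule is defined from an incomputable prior, and its worst state may have very little weight. Nevertheless the conclusion holds.

**Theorem 5.** *There is a constant $c$ such that for every $z$, every decision problem $G$ and every rational $\eta\ge0$, the prior $\mathbf M(\cdot\,;z)$ has an $\eta$-Bayes rule $\sigma$ with*
$$\max_{f\in F}L(\sigma,f)\;\le\; c\,2^{K(G,\eta;z)}\,\bigl(v(G)+\eta\bigr).$$

We comment on the statement first.

1. If $z$ describes $G$ and $\eta$, the factor is a constant. It does not depend on the number of states or on their complexity.
2. For $\eta=0$ the rule is exactly Bayes-optimal, but ties must be broken suitably. For $\eta>0$ the rule is unique, and its definition makes no reference to worst cases. Extremely small values of $\eta$ have short descriptions.
3. Randomisation is needed. Let $F=\mathcal A=\mathcal B^N$, $z=N$ and $L(a,f)=[\![a=f]\!]$. Then $v(G)=2^{-N}$, while each single action has worst-case loss $1$. So the theorem implies that a constant fraction of the strings of length $N$ share *exactly* the smallest value of $\mathbf M(\cdot\,;N)$.

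The last remark points to the proof. The sum that defines $\mathbf M$ contains a program that watches the rest of the sum, and adds weight to any state on which the current Bayes rule does badly. The next lemma shows that this program never runs out of weight. Each of its steps uses the equivalence, due to Hodges and Lehmann [HL52], between capping the worst-case loss of a Bayes rule and enlarging its prior.

**Lemma 6.** *Let $G$ be a decision problem with $v=v(G)$. Let $\eta\ge0$ and $w\in(0,1)$ be rationals with $v+\eta>0$. Let $0=\rho_0\le\rho_1\le\cdots$ be rational weightings whose limit $\rho$ has $|\rho|\le1-w$. From these data one can compute rational weightings $d_1,d_2,\dots$ whose sum $\nu$ has the following properties.*

1. *$|\nu|\le w$.*
2. *Some $\eta$-Bayes rule $\sigma$ for $\rho+\nu$ has $\max_fL(\sigma,f)\le(v+\eta)/w$.*

*Proof.* Put $R:=(v+\eta)/w$, so that $R>v$. Define
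$$\Phi(\pi):=\min_\sigma\Bigl[L(\sigma,\pi)+\eta\sum_a\sigma(a)^2\Bigr].$$
Since losses are non-negative, $\Phi$ is non-negative and is non-decreasing in each coordinate of $\pi$. Substituting a minimax rule gives
$$\Phi(\pi)\le v|\pi|+\eta. \tag{2}$$

Write $\nu_i=d_1+\dots+d_i$ and $\pi_i=\rho_i+\nu_i$, with $\nu_0=0$. At stage $i\ge1$, apply Lemma 15 of the appendix to the weighting $\rho_i+\nu_{i-1}$. It computes $d_i$ and an $\eta$-Bayes rule $\sigma_i$ for $\pi_i$ such that $L(\sigma_i,f)\le R$ for all $f$, with equality whenever $d_i(f)>0$. Therefore
$$\Phi(\pi_i)=L(\sigma_i,\rho_i+\nu_{i-1})+\eta\sum_a\sigma_i(a)^2+R|d_i|\;\ge\;\Phi(\rho_i+\nu_{i-1})+R|d_i|\;\ge\;\Phi(\pi_{i-1})+R|d_i|.$$
Summing over the stages and using (2),
$$R|\nu_i|\le\Phi(\pi_i)\le v\,(1-w+|\nu_i|)+\eta .$$
This rearranges to $(R-v)|\nu_i|\le v(1-w)+\eta=(R-v)w$, which proves the first claim.

Now $\pi_i\to\rho+\nu$. The set of rules is compact, so a subsequence of $(\sigma_i)$ converges to a rule $\sigma$. The inequalities $L(\sigma_i,f)\le R$ pass to the limit. So do the inequalities stating that $\sigma_i$ is $\eta$-Bayes for $\pi_i$. This proves the second claim. ∎

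*Proof of Theorem 5.* If $v(G)+\eta=0$, then a minimax rule has loss zero in every state and is therefore Bayes-optimal. So assume $v(G)+\eta>0$.

Let $T_0,T_1,\dots$ be a standard enumeration of the monotone machines. The machine that runs $T_e$ on $\omega$ when given $1^e0\omega$ is itself monotone. Hence there is a fixed string $q$ such that $U$ simulates $T_e$ after reading $q_e:=q1^e0$.

By Kleene's recursion theorem there is a machine $T_e$ that knows its own index $e$ and acts as follows on side information $z$.

1. It reads a self-delimiting program $p$ from its input and runs it on $z$. It continues only if the result is a pair $(G,\eta)$ with $v(G)+\eta>0$. It sets $w:=2^{-\ell(q_ep)}$.
2. For $f\in F$, let $\rho_i(f)$ be the probability that a random input does *not* begin with $q_ep$ and makes $U$ print an output beginning with $f$ within $i$ steps. These numbers are rational and computable. The states have equal length, so $|\rho_i|\le1-w$. The machine computes the weightings $d_1,d_2,\dots$ of Lemma 6.
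3. As these appear, it lays down adjacent intervals in $[0,1]$, one of length $d_i(f)/w$ for each pair $(i,f)$. They fit because $|\nu|\le w$. It reads the rest of its input as the binary expansion of a real number. It prints $f$ as soon as it has verified that this number lies in the interior of an interval belonging to $f$.

The simulation in step 2 is time-bounded, so it does no harm that $U$ runs $T_e$ on other inputs.

Let $p$ be a shortest program for $(G,\eta)$ given $z$. Inputs that do not begin with $q_ep$ contribute exactly $\rho(f)=\lim_i\rho_i(f)$ to $\mathbf M(f;z)$. Inputs that do begin with $q_ep$ contribute exactly $w\cdot\nu(f)/w$. Thus
$$\mathbf M(f;z)=\rho(f)+\nu(f)\qquad\text{for all }f\in F.$$
Lemma 6 now gives the theorem with $c=2^{\ell(q_e)}$. ∎

**Summing over programs.** Lattimore and Hutter note that, for their bounds, it hardly matters whether a hypothesis is weighted by all its programs or only by the shortest. Here it matters a great deal.

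**Proposition 7.** *For every $N$ there is a decision problem, computable from $N$, with $v(G)\le2^{1-N}$ and the following property. For every prior whose values are powers of two, the Bayes-optimal rule is unique and has worst-case loss at least $1$. In particular, Theorem 5 fails for the prior $2^{-K(f;z)}$ on every reference machine.*

*Proof.* Let $F=\mathcal A=\mathcal B^N$, read as the integers below $2^N$, and let $L(a,f)=(1+a2^{-N})[\![a=f]\!]$. The uniform rule shows that $v(G)\le2^{1-N}$. The risk of $a$ is $\pi(a)(1+a2^{-N})$. These risks are distinct, because a positive number has only one representation as a power of two times a number in $[1,2)$. So the Bayes rule is a single action $a$, and $L(a,a)\ge1$. ∎

Before turning to optimisation, we record two direct consequences of Theorem 5.

**Corollary 8.** *There is a constant $c$ for which the following hold.*

1. *Let $z$ describe a finite horizon and a finite class of reinforcement learning environments, coded by strings of equal length, with finite alphabets and rational probabilities and rewards. Then some randomised policy that is Bayes-optimal for $\mathbf M$ on this class has worst-case regret at most $c$ times the minimax regret of the class.*
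2. *Let $Y=\mathcal B$, and let $\theta\in(0,1)$ and $\varepsilon\in(0,\frac12]$ be rational. Reveal each label independently with probability $\theta$. For every $f$, the expected fraction of points whose true label has posterior probability below $\varepsilon$ under $\mathbf M$ is at most $c\,2^{K(\theta,\varepsilon;z)}\varepsilon$.*

*Proof.* Use Theorem 5 with $\eta=0$. For the first part, the actions are the deterministic policies and the loss is the regret. Minimising expected regret is the same as maximising expected reward.

For the second part, an action is a classifier that sees the training data and, at each point, either predicts a label or abstains. Charge $\varepsilon$ for abstaining and $1$ for an error, and average over points and training sets. Always abstaining shows that $v(G)\le\varepsilon$. Every Bayes rule errs wherever the true label has posterior probability below $\varepsilon$. ∎

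## 4 Complexity-based optimisation

We now put the prior on *all* functions from $X$ to $Y$, so that the optimiser is told nothing about its domain.

**Definition 9.** For an integer $m\ge1$, let $G_m$ be the decision problem whose states are all $f:X\to Y$, whose actions are all optimisers, and whose loss is
$$L(A,f):=Q_A(f)+m\,[\![T_A(f)=\infty]\!].$$
Let $A^*_m$ be the $\eta_0$-Bayes rule for $\mathbf M(\cdot\,;z)$ in $G_m$, where $\eta_0:=2^{-N-c_0-2}$.

Thus $A^*_m$ searches for as long as it expects searching to pay, as in Weitzman's model of costly search [Wei79]. Its risk is within $2\eta_0$ of the minimum, which is less than the prior weight of any single function. By continuity it is computable in the limit.

An ordinary prior can mislead such an optimiser in two opposite ways.

**Example 10.** Let $Y=\mathcal B$ and $3\le m\le n/2$.

Under the uniform prior, suppose that only zeros have been seen and that $k\ge1$ points remain. Stopping costs at least $m(1-2^{-k})$ in expectation, while searching on costs $2(1-2^{-k})$. So on the zero function the Bayes optimiser makes all $n$ queries.

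Under the uniform prior on needles, trying $k\ge1$ points costs $m+k\bigl(1-\frac{k-1}{2n}-\frac mn\bigr)>m$ in expectation. So the Bayes optimiser stops at once, and misses even the needle at $x_1$.

Solomonoff's prior makes neither mistake, on any function.

**Theorem 11.** *There is a constant $c$ such that the following hold for all $X$, $Y$, $z$, $m$ and every $f:X\to Y$, where $\kappa:=c\,2^{K(m;z)}$.*

1. *The expected number of queries that $A^*_m$ makes on $f$ is at most $\kappa m$.*
2. *If some optimiser $A$ has $2^{K(A;z)}\,T_A(f)\le m/\kappa$, then $A^*_m$ finds a maximiser of $f$ with probability $1$.*

*Both statements also hold for some randomised optimiser that is exactly Bayes-optimal in $G_m$.*

Some comments may help.

1. The only randomness is the optimiser's own. Nothing is assumed about $f$.
2. If $z$ includes $m$, then $\kappa$ is a constant. If one prior is used for all $m$, then $\kappa=O(\log^2 2m)$ whenever $m$ is a power of two.
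3. The trade-off is essentially the best possible. Suppose a randomised optimiser makes at most $M$ queries in expectation on the zero function, and let $2M\le2^kt\le n$. One of the first $2^kt$ points is then queried with probability at most $\frac12$, so the needle there is missed with probability at least $\frac12$. Scanning the right residue class modulo $2^k$ finds it within $t$ queries, and this optimiser has complexity $k+O(\log(k+2))$.
4. The proof of part 2 applies to every Bayes-optimal optimiser, however ties are broken.

Part 2 turns the first obstacle of the introduction into a tool. A maximum can be planted in a function at little cost in complexity. So the prior can never be confident that a simple optimiser is about to fail. Related modifications are used in [DJW02] and [LeH15] to prove negative results.

Fix an optimiser $A$ and an integer $t\ge1$. For a problem $g$ and an index $j\le\min\{t,Q_A(g)\}$, let $g^j$ be obtained from $g$ by changing the value at the $j$th query of $A$ on $g$ to $\top$. Note that $A$ makes the same first $j$ queries on $g^j$ as on $g$.

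**Lemma 12.** *There is a constant $c_1$ such that, with $\varepsilon:=2^{-K(A,t;z)}/(c_1t)$, every set $E$ of problems satisfies*
$$\mathbf M(E)\;\ge\;\varepsilon\sum_g\mathbf M(g)\,\bigl|\{j:g^j\in E\}\bigr| .$$

*Proof.* Consider the following monotone machine $T$. It reads a self-delimiting program for $(A,t)$, and then reads $\lceil\log t\rceil$ bits as an index $j\ge1$. It simulates $U$ on the rest of its input until $N$ bits $g$ have been produced. It prints $g^j$ if this is defined.

The probability that $T$ reads a fixed shortest program and obtains a given pair $(j,g)$ is at least $2^{-K(A,t;z)}\mathbf M(g)/(2t)$. These events are disjoint, and $\mathbf M$ is at least a constant times $\lambda_T$. ∎

*Proof of Theorem 11.* Let $\eta\in\{0,\eta_0\}$, and let $\sigma$ be the rule that Theorem 5 provides for $G_m$. When $\eta=\eta_0$, uniqueness gives $\sigma=A^*_m$.

*Part 1.* Stopping at once has loss $m$, so $v(G_m)+\eta\le2m$. Also $K(G_m,\eta;z)\le K(m;z)+O(1)$. The number of queries is at most the loss, so Theorem 5 gives the claim.

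*Part 2.* For an integer constant $d\ge2$, to be chosen shortly, put
$$t:=\bigl\lfloor m\,2^{-K(A;z)-K(m;z)-d}\bigr\rfloor .$$
If $c\ge2^d$, the hypothesis gives $1\le T_A(f)\le t$. The number $t$ can be computed from $d$ and shortest programs for $A$ and $m$, so
$$K(A,t;z)\le K(A;z)+K(m;z)+2\log d+O(1).$$
The $\varepsilon$ of Lemma 12 is therefore at least $2^d/(c'd^2m)$, where $c'$ does not depend on $d$. Choose $d$ so that $2^d\ge2c'd^2$. Then $\varepsilon m\ge2$.

Suppose that an optimiser $B$ with $\sigma(B)>0$ stops on $f$ at a history $h$ that contains no maximiser of $f$. In particular, $h$ does not contain the value $\top$. Since $T_A(f)\le t$, one of the first $t$ queries of $A$ on $f$ lies outside $h$. Let the first such query be the $j$th, at the point $x$.

Every $g\in[h]$ agrees with $f$ on the first $j-1$ queries of $A$. So the $j$th query of $A$ on $g$ is also $x$, and $g^j$ belongs to
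$$E:=\{g'\in[h]:g'(x)=\top\}.$$
By Lemma 12, $\mathbf M(E)\ge\varepsilon\,\mathbf M([h])$.

Let $B'$ act like $B$, except that at $h$ it queries $x$ before stopping. This costs one more query on each problem in $[h]$, and it saves the fine $m$ on each problem in $E$. Hence
$$L(B,\mathbf M)-L(B',\mathbf M)\;\ge\; m\,\mathbf M(E)-\mathbf M([h])\;\ge\;\mathbf M([h])\;\ge\;\mathbf M(f)\;>\;2\eta .$$
But by (1), the risk of $B$ is within $2\eta$ of the minimum. This is a contradiction. ∎

The parameter $m$ can be removed by doubling. Let $A^*$ run $A^*_1,A^*_2,A^*_4,\dots$ in turn, each from its start and with side information $(z,m)$. Values that are already known are reused.

**Corollary 13.** *There is a constant $c$ such that for every optimiser $A$ and every $f$,*
$$\mathbb E\,T_{A^*}(f)\;\le\;c\,2^{K(A;z)}\,T_A(f).$$

*Proof.* With side information $(z,m)$, the factor $\kappa$ is bounded by a constant, and $K(A;z,m)\le K(A;z)+O(1)$. By part 2 of Theorem 11, a maximiser is found no later than the run with $m=m_0$, for some $m_0=O(2^{K(A;z)}T_A(f))$. By part 1, the runs up to that one make $O(1+2+4+\dots+m_0)=O(m_0)$ queries in expectation. ∎

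If $m$ is left out of the side information, the same proof gives $O(\tau\log^42\tau)$, where $\tau=2^{K(A;z)}T_A(f)$.

**Problem domains.** For any decidable class of problems, a decision tree with the least worst-case value of $T_A$ on the class can be found by exhaustive search. Its complexity is therefore bounded independently of $X$ and $Y$. So, without being told the domain, $A^*$ attains the optimal deterministic query complexity of every decidable domain, up to a factor that depends only on the domain's description.

Randomised competitors are handled by appending random bits to $z$. If $A$ tosses at most $k$ coins and $r$ consists of $k$ random bits, then $A$ with its coins fixed to $r$ has complexity at most $K(A;z)+O(1)$ given $(z,r)$. Averaging Corollary 13 over $r$ gives the same bound with $\mathbb E\,T_A(f)$ on the right. The string $r$ plays the part of the random training set in [LH11].

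**Expected optimisation time.** Everitt, Lattimore and Hutter [ELH14] measure performance by the expectation of $T_A(f)$, with no fine and no reason to stop. The minimax value is then of order $n$, so Theorem 5 says nothing useful. For this measure we obtain a bound that, like the classification bound of [LH11], is linear in the complexity of the problem.

**Theorem 14.** *There is a constant $c$ such that every optimiser $B$ that minimises $\sum_g\mathbf M(g;z)\,T_B(g)$ satisfies, for all $A$ and $f$,*
$$T_B(f)\;\le\;c\,2^{K(A;z)}\,T_A(f)\,\log^2\!\bigl(2T_A(f)\bigr)\,\bigl(KM(f;z)+1\bigr).$$

*Proof.* We may assume that $T_A(f)$ is finite. Let $t$ be the least power of two with $t\ge T_A(f)$, and take $\varepsilon$ from Lemma 12. Since $K(A,t;z)\le K(A;z)+2\log\log 2t+O(1)$, we have
$$1/\varepsilon=O\bigl(2^{K(A;z)}\,t\log^22t\bigr). \tag{3}$$

Let $h$ be a history of $B$ on $f$ that contains no maximiser of $f$, and hence no value $\top$. Let $W_h$ be the set of $g\in[h]$ that have no maximiser in $h$, and put
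$$C_h:=\{g\in W_h:T_A(g)\le t\}.$$
Then $f\in C_h$. For $g\in W_h$, let $r(g)$ be the number of points outside $h$ among the first $t$ queries of $A$ on $g$. If the $j$th query is such a point, then $g^j\in C_h$. Lemma 12 gives
$$\mathbf M(C_h)\ge\varepsilon\sum_{g\in W_h}\mathbf M(g)\,r(g). \tag{4}$$

Let $B'$ act like $B$, except that on reaching $h$ it makes the first $t$ queries of $A$ and then resumes $B$, reusing known values throughout. For $g\in C_h$ we have $T_{B'}(g)\le|h|+r(g)$. For the other $g\in W_h$ we have $T_{B'}(g)\le T_B(g)+r(g)$. Outside $W_h$ nothing changes. The optimality of $B$, together with (4), yields
$$\sum_{g\in C_h}\mathbf M(g)\bigl(T_B(g)-|h|\bigr)\;\le\;\sum_{g\in W_h}\mathbf M(g)\,r(g)\;\le\;\mathbf M(C_h)/\varepsilon. \tag{5}$$

Put $s:=\lceil2/\varepsilon\rceil$. Suppose that $B$ makes $s$ further queries on $f$ without finding a maximiser, and reaches the history $h'$. Every $g\in C_{h'}$ lies in $C_h$ and has $T_B(g)-|h|>s$. So (5) gives $\mathbf M(C_{h'})\le\mathbf M(C_h)/2$.

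By induction, $T_B(f)>ks$ implies $\mathbf M(f)\le2^{-k}$. Therefore $T_B(f)\le s\,(KM(f;z)+1)$, and (3) completes the proof. ∎

This proof works for any prior within a constant factor of $\mathbf M$. By the coding theorem [LV08], that includes the prior $2^{-K(f;z)}$ used in [ELH14].

## 5 Discussion

**Summary.** Under Solomonoff's prior the average optimisation time is linear, because hopeless problems carry constant weight. That average hides what happens on individual problems. We have proved three things about them.

1. When queries have a price, the Bayesian optimiser spends a bounded amount on every function. It solves every function that a simple optimiser solves at a comparable cost.
2. When the goal is the least expected time, every Bayes-optimal optimiser is competitive with every computable optimiser on all compressible functions.
3. In any finite decision problem with non-negative losses, Solomonoff's prior, given the problem, has a Bayes rule that is minimax up to a constant.

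The third statement is an invariance theorem for Bayesian decisions: changing the reference machine changes the worst-case loss of this rule by at most a constant factor. It is consistent with [LeH15]. In the class of all environments the minimax regret is already proportional to the largest possible regret, so a multiplicative bound says nothing there.

For logarithmic loss it is known that every class of measures has *some* nearly minimax Bayes mixture [Rya17]. In Theorem 5 the prior is fixed in advance and the loss is arbitrary. Self-referential guarantees have also been obtained by giving the machine a reflective oracle [FTC15, Kus26]. We need no oracle, only the recursion theorem and the fact that $\mathbf M$ is a sum. Wood, Sunehag and Hutter [WSH11] showed that such sums form a proper subclass of the universally dominant priors, and Proposition 7 shows that the distinction affects decisions.

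**Assumptions.** The sets $X$ and $Y$ are finite, and we count queries only. The optimiser $A^*_m$ is computable in the limit, and the constants may be large. We use $\mathbf M$ itself, and the proofs do not cover the bitwise normalisation $\mathbf M_{norm}$ of [LH11].

Two questions remain open. We do not know whether part 1 of Theorem 11 holds for every way of breaking ties. Nor do we know whether the factor $KM(f;z)$ in Theorem 14 is necessary.

## A Technical proofs

**Lemma 15.** *Given a decision problem $G$, rationals $\eta\ge0$ and $R\ge v(G)$, and a rational weighting $\pi$, one can compute a rule $\sigma$ and a rational weighting $d$ such that*

1. *$\sigma$ is $\eta$-Bayes for $\pi+d$, and*
2. *$L(\sigma,f)\le R$ for all $f$, with equality whenever $d(f)>0$.*

*Proof.* Minimise the convex function $L(\sigma,\pi)+\eta\sum_a\sigma(a)^2$ over the rules that satisfy $L(\sigma,f)\le R$ for all $f$. These rules form a polytope, which is non-empty because $R\ge v(G)$. The constraints are linear, so Karush–Kuhn–Tucker multipliers exist at a minimiser. Let $d(f)\ge0$ be the multiplier of the constraint for $f$. Feasibility and complementary slackness give the second claim. Stationarity is condition (1) for the weighting $\pi+d$, which gives the first.

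To compute a solution, try all pairs of sets $S\subseteq\mathcal A$ and $D\subseteq F$. Require that $\sigma$ vanish outside $S$ and that (1) hold for $\pi+d$, with equality on $S$. Require that $d$ vanish outside $D$ and that $L(\sigma,f)\le R$ for all $f$, with equality on $D$. Together with $\sigma\ge0$, $d\ge0$ and $\sum_a\sigma(a)=1$, this is a linear system in $(\sigma,d,\mu)$ with rational coefficients. Any solution satisfies both claims. By the first paragraph one of these finitely many systems is feasible, and linear programming finds a rational solution. ∎

## References

[DJW02] S. Droste, T. Jansen and I. Wegener. Optimization with randomized search heuristics: the (A)NFL theorem, realistic scenarios, and difficult functions. *Theoretical Computer Science* 287, 2002.

[EHS26] A. Ebtekar, M. Hutter and D. J. Sutherland. Understanding generalization requires universal induction. arXiv:2609.34458, 2026.

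[ELH14] T. Everitt, T. Lattimore and M. Hutter. Free lunch for optimisation under the universal distribution. *IEEE Congress on Evolutionary Computation*, 2014.

[FTC15] B. Fallenstein, J. Taylor and P. Christiano. Reflective oracles: a foundation for game theory in artificial intelligence. *Logic, Rationality, and Interaction*, 2015.

[HL52] J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics* 23, 1952.

[Hut02] M. Hutter. Self-optimizing and Pareto-optimal policies in general environments based on Bayes-mixtures. *COLT*, 2002.

[Kus26] D. Kusum. Solomonoff induction with reflective oracles. arXiv:2611.14454, 2026.

[LeH15] J. Leike and M. Hutter. Bad universal priors and notions of optimality. *COLT*, 2015.

[Lev73] L. A. Levin. Universal sequential search problems. *Problems of Information Transmission* 9, 1973.

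[LH11] T. Lattimore and M. Hutter. No free lunch versus Occam's razor in supervised learning. arXiv:1111.3846, 2011.

[LV92] M. Li and P. Vitányi. Average case complexity under the universal distribution equals worst-case complexity. *Information Processing Letters* 42, 1992.

[LV08] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*, 3rd edition. Springer, 2008.

[Ors10] L. Orseau. Optimality issues of universal greedy agents with static priors. *ALT*, 2010.

[Rya17] D. Ryabko. Universality of Bayesian mixture predictors. *ALT*, 2017.

[Wei79] M. L. Weitzman. Optimal search for the best alternative. *Econometrica* 47, 1979.

[WM97] D. H. Wolpert and W. G. Macready. No free lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation* 1, 1997.

[WSH11] I. Wood, P. Sunehag and M. Hutter. (Non-)equivalence of universal priors. *Solomonoff 85th Memorial Conference*, 2011.
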